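\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\col}{\operatorname{col}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\title{Shortest Experiments for Data-Driven Output Feedback Control of Unknown Discrete-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent data-driven output feedback design of Lin and Huang requires a data matrix of rank $n(m+p)$ for a plant with $n$ states, $m$ inputs and $p$ outputs. In this paper, we determine exactly how many samples are needed in the worst case. We consider one noise-free trajectory, with unknown initial state, of a strictly proper, controllable and observable plant of order $n$ and lag at most $\ell$. We show that a randomized closed-loop experiment with $n+2\ell\le 3n$ samples gives, with probability one, a proper linear time-invariant deadbeat controller, however many inputs and outputs there are. No shorter experiment gives even a stabilizing controller of this kind with probability one. If $\ell$ divides $n$, and in particular if only $n$ is known, then one sample fewer makes the worst-case probability of success zero. In contrast, deterministic experiments need exactly $n+(m+1)\ell$ samples, and so does the computation of the exact linear-quadratic regulator (LQR) gain, with or without randomization.
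\end{abstract}

\section{Introduction}
Direct data-driven control computes a control law from measured trajectories of an unknown plant. The fundamental lemma \cite{Willems} and the formulas of \cite{Persis} do this under persistency of excitation. The informativity framework of \cite{Waarde} showed that some data allow stabilization although they do not identify the plant. It is then natural to ask how much shorter an experiment can be when its purpose is control.

For input and output data, Lin and Huang \cite{LH} used the state parameterization of \cite{Rizvi} to build an ancillary system with a known input matrix. Their main results give output feedback laws for stabilization, deadbeat control and the LQR, provided that a data matrix has full row rank $n(m+p)$. Matrices of past inputs and outputs are usually rank deficient when $p>1$, and remedies are given in \cite{Alsalti,Li}. These designs still excite all input channels.

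The shortest experiments for identification are known. The online designs of \cite{Online,Shortest} use $n+(m+1)\ell+m$ samples for a minimal plant of order $n$ and lag $\ell$, where the last $m$ samples account for a feedthrough matrix. For stabilization from input and state data, the online designs of \cite{Gramlich,Shakouri} use up to $n+m$ transitions, and the shortest fixed input sequences that serve all controllable plants have $mn+1$ steps \cite{Peregudin}. The dependence on the minimal order is studied in \cite{Werner}. The question of the shortest stabilizing experiment is raised in \cite{Shakouri} for a given plant and initial state, and is answered there for certain uncontrollable plants. We study the worst-case question for input and output data, for which we know of no earlier exact answer.

The main contributions are as follows. They concern a single noise-free trajectory and proper linear time-invariant controllers.
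\begin{itemize}
\item[1)] We replace the rank $n(m+p)$ in \cite{LH} by the rank $n+\ell$ of a matrix with $n+\ell$ columns. For a minimal plant, a random experiment attains this rank almost surely with $n+2\ell$ samples. The data are then informative for stabilization and deadbeat control. This saves $(m-1)\ell$ samples over the shortest identification experiment, and the lag need not be known if $n$ is.
\item[2)] We prove that $n+2\ell$ is optimal among all adaptive randomized experiments that succeed almost surely, with no bound on the inputs or on the order of the controller. If $\ell$ divides $n$, no shorter experiment guarantees any positive probability of success.
\item[3)] We prove that deterministic stabilization needs exactly $n+(m+1)\ell$ samples, and that the exact LQR gain needs this number even with randomization.
\end{itemize}

The upper bounds combine two known ideas: the reduction to one input by static output feedback \cite{Wonham,Brasch,Davison}, and the online rank increase of \cite{Online}. Random feedback was used for a related purpose in \cite{Faradonbeh}. Most of the work lies in the lower bounds. They use averaging over random plants, as in \cite{Yao}, and omitted values of holomorphic functions, a familiar tool in simultaneous stabilization \cite{Blondel}.

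Section \ref{s2} formulates the problem and states the main theorem. Section \ref{s3} treats informativity for rank-deficient data, and Section \ref{s4} designs the experiments. Section \ref{s5} proves the lower bounds, and Section \ref{s6} concludes. Four technical proofs are given in the Appendix.

\textbf{Notation} $\col(\cdot)$ stacks its arguments vertically, $e_i$ is a standard unit vector, and $X^\dagger$ is the Moore--Penrose inverse. For vectors and constant matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm. For a polynomial, it is the largest modulus of a coefficient. The variable $z$ denotes the unit delay.

\section{Preliminaries and Problem Formulation}\label{s2}
\subsection{Output Feedback Design in \cite{LH}}
Consider the unknown plant
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. If $(A,C)$ is observable, its \emph{lag} is the least $\ell$ such that $\col(C,\dots,CA^{\ell-1})$ has rank $n$.

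In \cite[Section V]{LH}, each input and output is passed through a stable filter of order $n$. After a transient, the filter state $\zeta\in\R^{n(m+p)}$ obeys an ancillary system whose input matrix is known. The data are informative for stabilization of that system if and only if the matrix of samples of $\zeta$ has rank $n(m+p)$ and a linear matrix inequality (LMI) is feasible. The deadbeat and LQR designs require the same rank. We use the nilpotent filter, whose transient vanishes after $n$ steps. For this filter, the rank condition calls for at least $n(m+p+1)$ samples.

\subsection{Problem Formulation}
Fix $m,p\ge1$ and $1\le\ell\le n\le p\ell$. Let $\Sigma(n,\ell)$ be the set of controllable and observable plants \eqref{plant} of order $n$ and lag at most $\ell$. The choice $\ell=n$ means that only the order is known.

A \emph{controller} is a system
\[
x_c(t+1)=A_cx_c(t)+B_cy(t),\quad u(t)=C_cx_c(t)+D_cy(t)
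\]
of any finite order. It is \emph{stabilizing} if the closed-loop matrix is Schur, and \emph{deadbeat} if that matrix is nilpotent. Following \cite{Waarde}, data are \emph{informative} for one of these properties if a single controller achieves it for every plant of order $n$, minimal or not, that can reproduce the data.

A \emph{procedure of length $T$} draws a random seed $\omega$ and reads $y(0),\dots,y(T-1)$. It chooses each $u(t)$, $t\le T-2$, as a Borel function of $\omega,y(0),\dots,y(t)$. It then returns an answer that is a Borel function of $\omega$ and the samples. It may depend on $n,m,p,\ell$, but it is not given the plant or $x(0)$. It is \emph{deterministic} if it does not use $\omega$. It \emph{solves} a task if its answer is correct with probability one for every plant in $\Sigma(n,\ell)$ and every $x(0)$.

\begin{pro}\label{p1}
Find the least length of a procedure that solves the task of returning a stabilizing, or a deadbeat, controller.
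\end{pro}

For given $Q_y\succ0$ and $R\succ0$, let $u=K^*x$ minimize $\sum_{t\ge0}(y^TQ_yy+u^TRu)$. The \emph{LQR task} is to return a matrix $K$ such that, on every trajectory of the plant and for $t\ge\ell$,
\[
K\col\big(y(t-1),\dots,y(t-\ell),u(t-1),\dots,u(t-\ell)\big)=K^*x(t).
\]
For $\ell=n$, this is the gain sought in \cite{LH} with the nilpotent filter.

\begin{pro}\label{p2}
Find the least length of a procedure that solves the LQR task.
\end{pro}

The following theorem answers both problems. Its upper bounds are proved in Theorem \ref{upper}, and its lower bounds in Theorems \ref{lowrand}--\ref{zero}.

\begin{thm}\label{main}
Let $1\le\ell\le n\le p\ell$.
\begin{enumerate}
\item For stabilization and for deadbeat control, the least length is $n+2\ell$.
\item For deterministic procedures, the least length for these two tasks is $n+(m+1)\ell$.
\item For the LQR task, the least length is $n+(m+1)\ell$, for deterministic and for randomized procedures.
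\item Suppose that $\ell$ divides $n$. For every procedure of length less than $n+2\ell$ and every $\varepsilon>0$, there are a plant in $\Sigma(n,\ell)$ and an initial state for which the returned controller is stabilizing with probability at most $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{rem}
When only $n$ is known, the best guaranteed probability of stabilization is therefore zero with $3n-1$ samples and one with $3n$ samples, for all $m$ and $p$. Table \ref{tab} compares Theorem \ref{main} with earlier results.
\end{rem}

\begin{table}[t]
\caption{Comparison of Experiment Lengths}\label{tab}
\centering
\begin{tabular}{|l|l|c|}\hline
Reference & Task & Samples\\\hline
\cite{LH}, nilpotent filter & All three tasks & $\ge n(m+p+1)$\\\hline
\cite{Online,Shortest} & Identification, & $n+(m+1)\ell+m$\\
 & with feedthrough & \\\hline
This paper, & Stabilization, deadbeat & $n+2\ell$\\
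randomized & LQR & $n+(m+1)\ell$\\\hline
This paper, & All three tasks & $n+(m+1)\ell$\\
deterministic & & \\\hline
\end{tabular}
\end{table}

\section{Data Informativity with a Rank-Deficient Data Matrix}\label{s3}
Choose $F\in\R^{m\times p}$ and $G\in\R^{m\times q}$, and apply
\begin{equation}\label{pre}
u(t)=Fy(t)+Gv(t).
\end{equation}
The plant from $v$ to $y$ is $(A_F,B_G,C)$, where $A_F=A+BFC$ and $B_G=BG$. Let
\[
\zeta(t)=\col\big(y(t-1),\dots,y(t-\ell),v(t-1),\dots,v(t-\ell)\big).
\]
Then
\begin{equation}\label{reg}
\zeta(t+1)=\mathcal A\zeta(t)+Ey(t)+Hv(t),
\end{equation}
where $\mathcal A$ is a known shift matrix with $\mathcal A^\ell=0$, and the known matrices $E$ and $H$ insert the newest samples. For $t\ge\ell$, the vector $\zeta(t)$ is the image of
\begin{equation}\label{coord}
\col\big(x(t-\ell),v(t-1),\dots,v(t-\ell)\big)\in\R^{n+q\ell}
\end{equation}
under a linear map independent of $t$. Let $\mathcal W$ be the range of this map.

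\begin{lem}\label{window}
We have $\dim\mathcal W\le n+q\ell$, with equality if and only if $(A,C)$ is observable with lag at most $\ell$. In that case $\im H\subseteq\mathcal W$, and there is a linear map $M:\mathcal W\to\R^n$ such that, for $t\ge\ell$,
\begin{equation}\label{anc}
x(t)=M\zeta(t),\qquad\zeta(t+1)=A_\zeta\zeta(t)+Hv(t),
\end{equation}
where $A_\zeta=\mathcal A+ECM$ maps $\mathcal W$ into itself. The pair $(A_\zeta,H)$ on $\mathcal W$ has the same uncontrollable eigenvalues as $(A_F,B_G)$.
\end{lem}
\begin{proof}
If $\zeta(t)=0$, then $y$, $v$ and hence $u$ vanish on the window. Thus the kernel of the map consists of the vectors \eqref{coord} with $v=0$ and $CA^ix(t-\ell)=0$ for $0\le i<\ell$. This proves the first statement.

When the kernel is trivial, \eqref{coord} is a system of coordinates on $\mathcal W$. It determines $x(t)$ linearly, which defines $M$ and gives \eqref{anc}. The vectors in which only $v(t-1)$ is nonzero are mapped onto $\im H$. In these coordinates, \eqref{anc} is the pair $(A_F,B_G)$ preceded by a delay of $\ell$ steps. Its reachable subspace is $\mathcal R\times\R^{q\ell}$, where $\mathcal R$ is that of $(A_F,B_G)$. The induced map on the quotient is that of $A_F$ on $\R^n/\mathcal R$.
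\end{proof}

\begin{rem}
For $F=0$, $G=I_m$ and $\ell=n$, equation \eqref{reg} is the nilpotent filter of \cite{LH}, up to the order of the coordinates. Since $\dim\mathcal W=n(m+1)$, its samples after the transient never have rank $n(m+p)$ if $p\ge2$. This kind of rank deficiency was pointed out in \cite{Alsalti}.
\end{rem}

From $T>\ell$ samples, form
\begin{align*}
X_-&=\begin{bmatrix}\zeta(\ell)&\cdots&\zeta(T-1)\end{bmatrix},\\
Y_-&=\begin{bmatrix}y(\ell)&\cdots&y(T-1)\end{bmatrix},\qquad \bar X=\mathcal AX_-+EY_-.
\end{align*}
In place of full row rank, we ask that
\begin{equation}\label{cond}
\rank\begin{bmatrix}X_-&\bar X&H\end{bmatrix}=\rank X_-.
\end{equation}
Let the columns of $Z$ be an orthonormal basis of $\im X_-$, and put
\[
\tilde A=Z^T\bar X(Z^TX_-)^\dagger,\quad\tilde H=Z^TH,\quad\tilde C=Y_-(Z^TX_-)^\dagger.
\]
For a gain $\tilde K$, consider the controller with state $\zeta$ given by \eqref{pre}, \eqref{reg} and
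\begin{equation}\label{ctrl}
v(t)=\tilde KZ^T\zeta(t).
\end{equation}

\begin{thm}\label{design}
\begin{enumerate}
\item Let the plant be observable with lag at most $\ell$, let $(A_F,B_G)$ be stabilizable, and let \eqref{cond} hold. Then $(\tilde A,\tilde H)$ is stabilizable, and \eqref{ctrl} is stabilizing whenever $\tilde A+\tilde H\tilde K$ is Schur.
\item Let $\rank X_-=n+q\ell$. Then the data are informative for stabilization if and only if $(\tilde A,\tilde H)$ is stabilizable. In that case, \eqref{ctrl} stabilizes every plant of order $n$ that reproduces the data whenever $\tilde A+\tilde H\tilde K$ is Schur.
\end{enumerate}
Both statements hold for deadbeat control if ``Schur'' is replaced by ``nilpotent'', and stabilizability of a pair is replaced by the absence of nonzero uncontrollable eigenvalues.
\end{thm}
\begin{proof}
1) We have $\bar X=A_\zeta X_-$, $Y_-=CMX_-$ and $X_-(Z^TX_-)^\dagger=Z$. Thus \eqref{cond} gives
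\begin{equation}\label{intertw}
A_\zeta Z=Z\tilde A,\qquad H=Z\tilde H,\qquad CMZ=\tilde C.
\end{equation}
Hence $\im Z$ is $A_\zeta$-invariant and contains the reachable subspace of \eqref{anc}. By Lemma \ref{window}, the uncontrollable eigenvalues of $(\tilde A,\tilde H)$, and all eigenvalues of $A_\zeta$ on $\mathcal W/\im Z$, are uncontrollable eigenvalues of $(A_F,B_G)$.

Start the closed loop from any $x(0)$ and $\zeta(0)$. For $t\ge\ell$, the controller state is the true window, so \eqref{anc} holds. The map $A_\zeta+H\tilde KZ^T$ acts as $\tilde A+\tilde H\tilde K$ on $\im Z$ and as $A_\zeta$ on $\mathcal W/\im Z$. It is therefore Schur on $\mathcal W$, and both $\zeta(t)$ and $x(t)=M\zeta(t)$ tend to zero.

2) Consider any plant of order $n$ that reproduces the data. By Lemma \ref{window}, it is observable with lag at most $\ell$, and its space $\mathcal W$ equals $\im X_-$. Thus \eqref{cond} holds, and $(\tilde A,\tilde H)$ has exactly the uncontrollable eigenvalues of its pair $(A_F,B_G)$.

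If part: Apply statement 1) to each such plant.

Only if part: Let $B'=B_GG^\dagger$ and $A'=A_F-B'FC$. Then $B'G=B_G$, so $(A',B',C)$ reproduces the data. Since $\im B'=\im B_G$, the pair $(A',B')$ has the same uncontrollable eigenvalues as $(A_F,B_G)$, and no controller can move them.

The argument for deadbeat control is identical, with the open unit disk replaced by $\{0\}$.
\end{proof}

\begin{rem}
Full row rank of $X_-$ implies \eqref{cond}. As in \cite{LH}, a stabilizing gain can be found from an LMI. Under \eqref{cond}, one seeks $\Theta$ and $\Xi$ such that $P=Z^TX_-\Theta$ is symmetric and
\[
\begin{bmatrix}P&Z^T(\bar X\Theta+H\Xi)\\(\bar X\Theta+H\Xi)^TZ&P\end{bmatrix}\succ0.
\]
The off-diagonal block is $(\tilde A+\tilde H\tilde K)P$ with $\tilde K=\Xi P^{-1}$, so this is the Lyapunov inequality for $\tilde A+\tilde H\tilde K$.
\end{rem}

\section{Experiment Design for Stabilization, Deadbeat Control and LQR}\label{s4}
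We first adapt the online design of \cite{Online} to \eqref{anc}. Set $v(t)=0$ for $t<\ell-1$ and $v(\ell-1)=e_1$. For $t\ge\ell$, use the following rule.

\emph{Rank rule:} Read $y(t)$. Apply the first $v(t)$ in the list $0,e_1,\dots,e_q$ for which the vector $\zeta(t+1)$ given by \eqref{reg} is not in the span of $\zeta(\ell),\dots,\zeta(t)$. If there is none, stop and put $T=t+1$.

\begin{lem}\label{rule}
If the plant is observable with lag at most $\ell$, the rank rule stops with $T\le n+(q+1)\ell$, and \eqref{cond} holds. If also $(A_F,B_G)$ is controllable, then $\rank X_-=T-\ell=n+q\ell$.
\end{lem}
\begin{proof}
The columns of $X_-$ are independent and lie in $\mathcal W$, which bounds $T$. When the rule stops, $\im X_-$ contains $A_\zeta\zeta(T-1)$ and $\im H$. It then also contains $A_\zeta\zeta(t)=\zeta(t+1)-Hv(t)$ for $\ell\le t<T-1$. This is \eqref{cond}. Thus $\im X_-$ contains the reachable subspace of \eqref{anc}, which is $\mathcal W$ in the controllable case.
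\end{proof}

Next, we reduce to $q=1$ and write $G=g\in\R^m$. We use two classical facts. For a controllable and observable triple, some $F$ makes $A+BFC$ cyclic \cite{Brasch,Davison}. For a controllable pair $(A,B)$ with $A$ cyclic, some $g$ makes $(A,Bg)$ controllable \cite{Wonham}.

\begin{lem}\label{single}
Let $(A,C)$ be observable. For almost every $(F,g)$, the pair $(A_F,Bg)$ has the same uncontrollable eigenvalues as $(A,B)$.
\end{lem}
\begin{proof}
The reachable subspace $\mathcal R$ of $(A,B)$ is $A_F$-invariant, and $A_F$ and $A$ induce the same map on $\R^n/\mathcal R$. The restriction of the plant to $\mathcal R$ is controllable and observable. By the two facts, the determinant of the controllability matrix of $(A_F,Bg)$ on $\mathcal R$ is a nonzero polynomial in $(F,g)$. It is therefore nonzero almost everywhere.
\end{proof}

\begin{thm}\label{upper}
In 1) and 2), let $F$ and $g$ have independent standard Gaussian entries. The initial state is arbitrary.
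\begin{enumerate}
\item Let the plant be stabilizable and observable with lag at most $\ell$. Almost surely, the rank rule, which does not use $n$, yields a stabilizing controller from at most $n+2\ell$ samples. If the plant is controllable, the data are almost surely informative for deadbeat control.
\item Let the plant be controllable and observable, with known order $n$ and unknown lag $\ell_s$. Let the $v(t)$ be independent standard Gaussian variables. For $\ell=1,2,\dots$, test after $n+2\ell$ samples whether the matrix $X_-$ of depth $\ell$ has rank $n+\ell$. Almost surely, the first success occurs at $\ell=\ell_s$, and the data are then informative for deadbeat control.
\item For $F=0$ and $G=I_m$, the rank rule solves all three tasks on $\Sigma(n,\ell)$ deterministically with $n+(m+1)\ell$ samples.
\end{enumerate}
\end{thm}
\begin{proof}
1) Combine Lemmas \ref{rule} and \ref{single} with Theorem \ref{design}.

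2) By Lemma \ref{window}, the test fails for $\ell<\ell_s$. Let $\ell=\ell_s$, and fix $x(0)$ and $(F,g)$ with $(A_F,Bg)$ controllable. Then $\det(X_-^TX_-)$ is a polynomial in the inputs $v(t)$. It is nonzero at the sequence generated by the rank rule, and hence almost everywhere. Now apply Theorem \ref{design}.

3) By Lemma \ref{rule}, $\im Z=\mathcal W$ and $(\tilde A,\tilde H)$ is controllable. Theorem \ref{design} gives a deadbeat controller. If $\tilde Aw=\lambda w$ and $\tilde Cw=0$ with $w\ne0$, then \eqref{intertw} gives $\mathcal AZw=\lambda Zw$, so $\lambda=0$. Thus $(\tilde A,\tilde C)$ is detectable. Let $\tilde K$ be the LQR gain for $(\tilde A,\tilde H,\tilde C^TQ_y\tilde C,R)$. Under any input, this system started at $w$ and the plant started at $MZw$ have the same output, and hence the same cost. The optimal input is unique, so $\tilde K=K^*MZ$. Therefore $K=\tilde KZ^T$ solves the LQR task.
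\end{proof}

\begin{rem}
The experiment in statement 2) knows only $n$, yet it attains the bound $n+2\ell$ on every class $\Sigma(n,\ell)$ at once. The resulting controller has the feedthrough $F$, whereas the controllers in \cite{LH} are strictly proper. If $A$ is cyclic, which is always so for an observable plant with $p=1$, one may take $F=0$.
\end{rem}

\begin{Example}
Let $A=2I_2$, $B=C=I_2$, $x(0)=0$ and $\ell=1$. No pair $(A,Bg)$ is stabilizable, so $F$ is needed. Take $F=e_1e_2^T$ and $g=e_2$. The rank rule applies $v=1,0,0$ and reads
\[
\begin{bmatrix}y(0)&y(1)&y(2)&y(3)\end{bmatrix}=\begin{bmatrix}0&0&1&4\\0&1&2&4\end{bmatrix}.
\]
Then $\rank X_-=3$, and $Z=I_3$ gives
\[
\tilde A=\begin{bmatrix}2&1&0\\0&2&1\\0&0&0\end{bmatrix},\qquad\tilde H=e_3.
\]
The gain $\tilde K=-[\,8\ \ 12\ \ 4\,]$ makes $\tilde A+\tilde H\tilde K$ nilpotent. These four samples do not identify the plant. Since $u_1=y_2$ throughout, $(A-\delta e_2^T,B+\delta e_1^T,C)$ reproduces them for every $\delta\in\R^2$. The controller is deadbeat for all these plants.
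\end{Example}

\section{Lower Bounds on the Length of Experiments}\label{s5}
A procedure may ignore samples. It therefore suffices to consider lengths one below the claimed bounds. Lower bounds for stabilization also apply to deadbeat control.

\subsection{A Family of Plants}
We use two choices of integers $r$ and $\nu$ with $r\nu=n$. In \emph{Case I}, $(r,\nu)=(1,n)$. In \emph{Case II}, $\ell$ divides $n$ and $(r,\nu)=(n/\ell,\ell)$. Let $D=n+m\ell$ and
\[
\theta=[\,a_1\ \cdots\ a_\nu\ \ b_1\ \cdots\ b_\ell\,]\in\R^{r\times D},
\]
with $a_i\in\R^{r\times r}$ and $b_i\in\R^{r\times m}$. The plant $\theta$ has the states $x_1,\dots,x_\ell,w_1,\dots,w_{\nu-\ell}\in\R^r$ and is given by
\begin{align*}
x_i(t+1)&=x_{i+1}(t)+a_i\bar y(t)+b_iu(t),&&1\le i\le\ell,\\
w_i(t+1)&=w_{i-1}(t),&&1\le i\le\nu-\ell,
\end{align*}
where $\bar y=w_0=x_1$ and $x_{\ell+1}=\sum_{i=1}^{\nu-\ell}a_{\ell+i}w_i$. Its output $y$ lists $\bar y$ and $w_{\min(i\ell,\nu-\ell)}$ for $1\le i<\lceil\nu/\ell\rceil$. These are $r\lceil\nu/\ell\rceil\le p$ signals, and any remaining outputs are zero.

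Any $\ell$ successive samples determine all $w_i$, and then $x_1,\dots,x_\ell$, so the lag is at most $\ell$. If $b_\ell=e_1e_1^T$, $a_\nu$ is the lower shift matrix (zero for $r=1$), and the other blocks vanish, the plant is a single chain driven by $u_1$. Controllability is the nonvanishing of a polynomial in $\theta$, so almost every $\theta$ gives a plant in $\Sigma(n,\ell)$.

Take $w_i(0)=0$ for $i\ge1$ and $x_{t+1}(0)=\xi(t)$ for $0\le t<\ell$. Put $\xi(t)=0$ for $t\ge\ell$, and set all signals to zero at negative times. Then
\begin{equation}\label{arx}
\bar y(t)=\theta\varphi(t)+\xi(t),
\end{equation}
where
\[
\varphi(t)=\col\big(\bar y(t-1),\dots,\bar y(t-\nu),u(t-1),\dots,u(t-\ell)\big).
\]
Since $y$ consists of delayed copies of $\bar y$, we may regard procedures and controllers as reading $\bar y$.

Fix a controller, and let the formal power series $k(z)$ be its transfer function from $\bar y$ to $u$. Define
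\begin{gather*}
\psi_k=\col(zI_r,\dots,z^\nu I_r,zk,\dots,z^\ell k),\\
S_\theta=(I_r-\theta\psi_k)^{-1},\qquad\Omega_\theta=\psi_kS_\theta.
\end{gather*}
Call $(\theta,k)$ \emph{admissible} if $\Omega_\theta$ converges for $|z|<1$. Then $S_\theta$ and $kS_\theta$ converge there too. Admissibility depends on $\theta$ only through $\theta\psi_k$.

\begin{lem}\label{omit}
\begin{enumerate}
\item If the controller stabilizes the plant $\theta$, then $(\theta,k)$ is admissible.
\item If $(\theta,k)$ and $(\theta+\delta,k)$ are admissible, then $\det(I_r-\delta\Omega_\theta(z))\ne0$ for $|z|<1$.
\item If $r=1$ and $\delta\psi_k\ne0$, then the set of $s\in\R$ for which $(\theta+s\delta,k)$ is admissible is bounded.
\end{enumerate}
\end{lem}
\begin{proof}
1) Start the closed loop with $\xi(0)=e_i$ and all other states zero. By \eqref{arx}, $\sum_t\varphi(t)z^t=\Omega_\theta e_i$, and $\varphi(t)$ decays exponentially.

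2) We have $I_r-\delta\Omega_\theta=S_{\theta+\delta}^{-1}S_\theta$ and $I_r+\delta\Omega_{\theta+\delta}=S_\theta^{-1}S_{\theta+\delta}$. These two matrices are holomorphic in the disk and inverse to each other.

3) If the set is not empty, we may assume that it contains $0$. The function $\delta\Omega_\theta$ is nonconstant and vanishes at $0$, so its image contains a neighborhood of $0$. By 2), it omits $1/s$ for every nonzero $s$ in the set.
\end{proof}

Statement 3) is an output feedback counterpart of the scaling argument in \cite[Lemma 15]{Waarde}.

We now randomize the plant. Let the entries of $\theta$ be $N(0,\sigma^2)$, and let those of $\xi(t)$ be $N(0,\tau_t^2)$ for $t<\ell$. All are independent of each other and of $\omega$. The \emph{actual experiment} runs the procedure on \eqref{arx}. The \emph{ideal experiment} is the same, except that $\bar y(t)=\xi(t)$ for $t<\ell$.

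\begin{lem}\label{gauss}
Fix a procedure of length $T=\ell+J$, where $1\le J<D$.
\begin{enumerate}
\item The laws of $(\omega,\theta,\bar y(0),\dots,\bar y(T-1))$ in the two experiments have the same null sets. For any $\sigma,\varepsilon>0$, the $\tau_t$ can be chosen so that these laws are within $\varepsilon$ in total variation.
\item In the ideal experiment, there are random orthonormal vectors $\hat\varphi_1,\dots,\hat\varphi_J\in\R^D$ with the following properties. Put $\gamma_j=\theta\hat\varphi_j/\sigma$ and
\[
\hat\theta_j=\sum_{i\le j}\gamma_i\hat\varphi_i^T,\qquad P_j=I_D-\sum_{i\le j}\hat\varphi_i\hat\varphi_i^T,
\]
and let $\mathcal F_j$ be generated by $\omega,\xi,\gamma_1,\dots,\gamma_j$. Then $\hat\varphi_j$ is $\mathcal F_{j-1}$-measurable, $\gamma_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$, and the answer is $\mathcal F_J$-measurable. Given $\mathcal F_j$, $\theta$ is distributed as $\sigma(\hat\theta_j+\Gamma P_j)$, where $\Gamma\in\R^{r\times D}$ is standard Gaussian.
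\end{enumerate}
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Stabilization by Randomized and Deterministic Procedures}
The idea of the next proof is that too few samples are compatible with at most one controller. That controller is fixed before the last sample relevant to its stability has been read.

\begin{thm}\label{lowrand}
No procedure of length $n+2\ell-1$ solves the stabilization task.
\end{thm}
\begin{proof}
Use Case I with $J=n+\ell-1$. We first claim that, for $j\le J$, at most one power series $k$ satisfies $P_j\psi_k=0$. Suppose that $k\ne k'$ both do, and let $z^h$ be the lowest power in $k-k'$. The coefficients of $z,\dots,z^n$ in $\psi_k$ have $e_1,\dots,e_n$ as their first $n$ entries. The coefficients of $z^{h+1},\dots,z^{h+\ell}$ in $\psi_k-\psi_{k'}$ are independent, by their triangular form, and their first $n$ entries vanish. This gives $n+\ell$ independent vectors in $\ker P_j$, which has dimension $j<n+\ell$. The claim follows. By the Lusin--Souslin theorem on injective Borel maps \cite[Theorem 15.1]{Kechris}, the set of projectors for which such a $k$ exists is Borel, and $k$ is a Borel function on it.

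Suppose that the procedure solves the task. By Lemma \ref{gauss}, it succeeds almost surely in the ideal experiment. Let $k$ be the returned transfer function. Almost surely, given $\mathcal F_J$, the pair $(\theta,k)$ is admissible for almost every $\theta$ in the affine space $\{\sigma\hat\theta_J+\delta P_J:\delta\in\R^{1\times D}\}$. By Fubini's theorem and Lemma \ref{omit}.3), every row of $P_J$ annihilates $\psi_k$. Thus $P_J\psi_k=0$ almost surely.

Let $\mathcal E_j$ be the event that $P_j\psi_{k'}=0$ has a solution $k'$, while $P_{j-1}\psi_{k'}=0$ has none. Since $P_0=I_D$, some $\mathcal E_j$ with $1\le j\le J$ has positive probability. The event $\mathcal E_j$ and the solution $k'$ are $\mathcal F_{j-1}$-measurable, because $P_j$ is. On $\mathcal E_j$ we have $P_J\psi_{k'}=0$, so $k=k'$ almost surely. Moreover, $\hat\varphi_j^T\psi_{k'}\ne0$ and
\[
\theta\psi_{k'}=\sigma\big(\hat\theta_{j-1}+\gamma_j\hat\varphi_j^T\big)\psi_{k'}.
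\]
By Lemma \ref{omit}, success on $\mathcal E_j$ forces $\gamma_j$ into a bounded set determined by $\mathcal F_{j-1}$. But $\gamma_j$ is Gaussian and independent of $\mathcal F_{j-1}$. Hence failure has positive probability, which is a contradiction.
\end{proof}

\begin{thm}\label{lowdet}
No deterministic procedure of length $T=n+(m+1)\ell-1$ solves the stabilization task.
\end{thm}
\begin{proof}
Use Case I, and let $t_0=(m+1)\ell-2$. Give the procedure the samples $\bar y(0)=\dots=\bar y(t_0)=0$ and record its inputs. The vectors $\col(u(t-1),\dots,u(t-\ell))$ with $\ell\le t\le t_0$ are $m\ell-1$ vectors in $\R^{m\ell}$. Choose a nonzero row $[\,b_1\ \cdots\ b_\ell\,]$ that annihilates them. Put $\xi(t)=-\sum_ib_iu(t-i)$ for $t<\ell$.

Let $\theta_s$ have these $b_i$, with $a_n=s$ and all other $a_i$ zero. By induction in \eqref{arx}, the procedure run on $\theta_s$ reads $\bar y(t)=0$ for $t\le t_0$. The term $s\bar y(t-n)$ therefore vanishes for $t\le t_0+n=T-1$. Thus neither the samples nor the returned controller depend on $s$.

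The transfer function from $u$ to $\bar y$ is $(\sum_ib_iz^i)/(1-sz^n)$. For all but finitely many $s$ it has $n$ distinct poles, so the plant belongs to $\Sigma(n,\ell)$. The direction $\delta=\theta_1-\theta_0$ satisfies $\delta\psi_k=z^n\ne0$. By Lemma \ref{omit}, the controller stabilizes $\theta_s$ only for $s$ in a bounded set.
\end{proof}

\subsection{The LQR Problem}
Use Case I. Replacing $B$ by $BR^{1/2}$ and $C$ by $(\lceil n/\ell\rceil Q_y)^{-1/2}C$ preserves $\Sigma(n,\ell)$ and amounts to a known change of input and output coordinates. After this change, the cost equals $\sum_t(\bar y(t)^2+\|u(t)\|^2)$ in the variables of the family, up to a term that depends only on the initial state.

For a general initial state, interpret $w_i(0)$ as $\bar y(-i)$. Then every vector of $\R^D$ occurs as $\varphi(\ell)$ on some trajectory. For $t\ge\ell$,
\begin{equation}\label{phisys}
\varphi(t+1)=(\mathcal A_0+E_0\theta)\varphi(t)+H_0u(t),\quad\bar y(t)=\theta\varphi(t),
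\end{equation}
with fixed shift and insertion matrices $\mathcal A_0,E_0,H_0$. The measured window in the LQR task is a fixed linear function of $\varphi(t)$. Hence a correct answer determines the optimal gain $\Lambda(\theta)\in\R^{m\times D}$ of \eqref{phisys}.

\begin{lem}\label{inj}
The map $\Lambda$ is defined and injective on some nonempty open set $\mathcal O\subset\R^{1\times D}$.
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{thm}\label{lowlqr}
For every procedure of length $n+(m+1)\ell-1$, there are a plant in $\Sigma(n,\ell)$ and an initial state for which its answer to the LQR task is correct with probability zero.
\end{thm}
\begin{proof}
Here $J=D-1$. In the ideal experiment, the law of $\theta$ given $\mathcal F_J$ has no atoms. By Lemma \ref{inj}, a given answer is correct for at most one controllable $\theta\in\mathcal O$. So the event that $\theta\in\mathcal O$ and the answer is correct is null. By Lemma \ref{gauss}, it is also null in the actual experiment. By Fubini's theorem, the probability of success is zero for almost every $(\theta,\xi)$ with $\theta\in\mathcal O$.
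\end{proof}

\subsection{Stabilization with a Small Probability of Success}
Theorem \ref{lowrand} leaves open the possibility that a shorter procedure succeeds with high probability. We exclude this when $\ell$ divides $n$. Use Case II, so that $D=(r+m)\ell$, and let $J=n+\ell-1$. Then
\begin{equation}\label{rankP}
\rank P_j\ge(m-1)\ell+1,\qquad 0\le j\le J.
\end{equation}
For a matrix $W=[\,\alpha_1\ \cdots\ \alpha_\ell\ \ \beta_1\ \cdots\ \beta_\ell\,]$ with columns partitioned like those of $\theta$, define
\[
W[z]=\sum_{i=1}^\ell z^i\begin{bmatrix}\alpha_i&\beta_i\end{bmatrix}.
\]
This polynomial matrix has $r+m$ columns, and
\begin{equation}\label{WOm}
W\Omega_\theta=W[z]\col(S_\theta,kS_\theta).
\end{equation}
Let $\Phi(W)$ be the largest norm of a minor of order $r+m$ of $W[z]$. The next two lemmas show that stabilization forces $\Phi$ to be small, and that a short experiment is unlikely to make it small.

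\begin{lem}\label{small}
For all $\varepsilon,\rho_0>0$, there is a constant $c_1$, depending only on $\varepsilon,\rho_0,r,m,\ell$, with the following property. Let $\sigma>0$ and $\|\hat\theta\|\le\rho_0$, and let $P\ne0$ be an orthogonal projector. If some controller stabilizes the plant $\sigma(\hat\theta+\Gamma P)$ with probability at least $\varepsilon$, then $\Phi(\col(\hat\theta,P))\le c_1/\sigma$.
\end{lem}

\begin{lem}\label{large}
For every $\varepsilon\in(0,1)$, there is $c_2>0$, depending only on $\varepsilon,r,m,\ell$, such that $\Phi(\col(\hat\theta_J,P_J))\ge c_2$ with probability at least $1-\varepsilon$ in the ideal experiment.
\end{lem}

Both lemmas are proved in the Appendix.

\begin{thm}\label{zero}
Statement 4) of Theorem \ref{main} holds.
\end{thm}
\begin{proof}
Let $\varepsilon\in(0,1)$. Since $\|\hat\theta_J\|^2=\sum_j\|\gamma_j\|^2$, there is $\rho_0$, depending only on $\varepsilon,r,J$, such that $\|\hat\theta_J\|\le\rho_0$ with probability at least $1-\varepsilon$. Choose $\sigma>c_1/c_2$, and then choose the $\tau_t$ as in Lemma \ref{gauss}.1).

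In the ideal experiment, outside an event of probability at most $2\varepsilon$, we have $\|\hat\theta_J\|\le\rho_0$ and $\Phi(\col(\hat\theta_J,P_J))>c_1/\sigma$. By Lemma \ref{small}, the probability of success given $\mathcal F_J$ is then less than $\varepsilon$. So the probability of success is at most $3\varepsilon$ in the ideal experiment and at most $4\varepsilon$ in the actual one. Almost every $\theta$ gives a plant in $\Sigma(n,\ell)$. Hence some such plant and some initial state have probability of success at most $4\varepsilon$. Finally, $\varepsilon$ is arbitrary.
\end{proof}

\section{Conclusion and Future Work}\label{s6}
We have determined the shortest noise-free experiments for three output feedback problems on minimal plants of order $n$ and lag at most $\ell$. Stabilization and deadbeat control with probability one need exactly $n+2\ell$ samples. Deterministic procedures, and all procedures for the exact LQR gain, need exactly $n+(m+1)\ell$. Thus, for $m>1$, randomization makes stabilization strictly cheaper than identification, but it gives no saving for the exact LQR gain.

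Some questions remain. When $\ell$ does not divide $n$, we have not determined the least length for a prescribed probability of success below one. We have not treated controllers restricted to be strictly proper, or experiments with several trajectories. Finally, the reduction to one input may be poorly conditioned, and our results make no claim about noisy data.

\section{Appendix}
\subsection{Proof of Lemma \ref{gauss}}
1) Condition on $\omega$, $\theta$ and the samples before time $t<\ell$. Then $\bar y(t)$ has the law $N(\theta\varphi(t),\tau_t^2I_r)$ in the actual experiment and $N(0,\tau_t^2I_r)$ in the ideal one. Both have positive densities. The samples for $t\ge\ell$ are the same functions of the earlier variables in both experiments. So the null sets agree.

The two conditional laws are within $\min(1,\|\theta\varphi(t)\|/\tau_t)$ in total variation. Coupling them step by step bounds the total distance by
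\[
\sum_{t<\ell}\mathbb E\min\big(1,\|\theta\varphi(t)\|/\tau_t\big),
\]
where the expectation is taken in the ideal experiment. The law of $\theta\varphi(t)$ does not depend on $\tau_t,\dots,\tau_{\ell-1}$. By dominated convergence, we can choose $\tau_0,\tau_1,\dots$ in turn so that each term is at most $\varepsilon/\ell$.

2) We use induction on $j$. The variables $\omega$ and $\xi$ are independent of $\theta$, which gives the conditional law for $j=0$. Suppose that the samples before time $t=\ell+j-1$ are $\mathcal F_{j-1}$-measurable. Then so is $\varphi(t)$. Let $\hat\varphi_j$ be the normalization of $P_{j-1}\varphi(t)$ if this vector is nonzero, and of the first nonzero column of $P_{j-1}$ otherwise. Since $P_j\varphi(t)=0$, the sample $\bar y(t)=\sigma\hat\theta_j\varphi(t)$ is $\mathcal F_j$-measurable. For a standard Gaussian $\Gamma$, the vector $\Gamma\hat\varphi_j$ is standard Gaussian and independent of $\Gamma P_j$. This gives the stated laws of $\gamma_j$ and $\theta$. \hfill$\Box$

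\subsection{Proof of Lemma \ref{inj}}
For $\theta$ near $0$, the matrix $\mathcal A_0+E_0\theta$ is Schur. The stabilizing solution $\Pi(\theta)$ of the Riccati equation is analytic there. This follows from the implicit function theorem, since $\Pi(0)=0$ and $\Pi\mapsto\Pi-\mathcal A_0^T\Pi\mathcal A_0$ is invertible. We have
\[
\Lambda(\theta)=-(I+H_0^T\Pi H_0)^{-1}H_0^T\Pi\mathcal A_0+\kappa(\theta)\theta,
\]
where $\kappa(\theta)=-(I+H_0^T\Pi H_0)^{-1}H_0^T\Pi E_0$.

Say that the coordinates $\bar y(t-h)$ and $u(t-h)$ of $\varphi(t)$ have \emph{age} $h$. Suppose that $\theta$ vanishes at all ages above $h$. The coordinates of age above $h$ then never affect the cost, so $\Pi$ vanishes on them. The shift $\mathcal A_0$ raises each age by one or discards the coordinate. Consequently,
\begin{equation}\label{age}
\Lambda(\theta)\text{ and }\kappa(\theta)\theta\text{ agree in all columns of age}\ge h.
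\end{equation}

Let $\vartheta$ represent $\bar y(t)=\bar y(t-1)+u_1(t-1)$. For small $\rho$, the Riccati equation gives $\Pi(\rho\vartheta)=\rho^2\vartheta^T\vartheta+O(\rho^4)$. Hence
\[
\kappa(\rho\vartheta)=-\rho^2e_1+O(\rho^4),\quad\Lambda(\rho\vartheta)=-\rho^3e_1\vartheta+O(\rho^5).
\]
By analyticity, we can fix a small $\rho>0$ such that $\kappa(\rho\vartheta)\ne0$ and $\frac{d}{d\rho}\Lambda(\rho\vartheta)\ne0$.

Suppose that the derivative of $\Lambda$ at $\rho\vartheta$ vanishes in a direction $\delta\ne0$. Let $h$ be the largest age at which $\delta$ has a nonzero part $\delta^{(h)}$. If $h\ge2$, then \eqref{age} shows that the columns of age $h$ of $\Lambda(\rho\vartheta+s\delta)$ equal $s\kappa(\rho\vartheta+s\delta)\delta^{(h)}$. Their derivative at $s=0$ is nonzero, a contradiction. If $h=1$, then \eqref{age} gives $\kappa'\rho\vartheta+\kappa(\rho\vartheta)\delta=0$, where $\kappa'$ is the derivative of $\kappa$ along $\delta$. Then $\delta$ is a nonzero multiple of $\vartheta$, which contradicts the choice of $\rho$. Thus the derivative of $\Lambda$ at $\rho\vartheta$ is injective, and $\Lambda$ is injective near this point. \hfill$\Box$

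\subsection{Proof of Lemma \ref{small}}
Write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $\varepsilon,\rho_0,r,m,\ell$. We use Schottky's theorem \cite[Chapter XII]{Conway}: if a function is holomorphic in the unit disk, omits $0$ and $1$, and has modulus at most $a$ at the origin, then it is bounded on $|z|\le1/2$ by a constant that depends only on $a$.

\emph{Step 1: choice of a base point.} Write $P=V^TV$, where $V\in\R^{d\times D}$ has orthonormal rows. The random plant is $\theta(s)=\sigma(\hat\theta+sV)$, where $s\in\R^{r\times d}$ is standard Gaussian. For a suitable $\rho_1\lesssim1$, the set $\mathcal G$ of those $s$ for which $\max|s_{ij}|\le\rho_1$ and $\theta(s)$ is stabilized has Gaussian measure at least $\varepsilon/2$.

Let $\eta=\varepsilon/(4rD)$, and fix a coordinate direction. Consider the lines in this direction that meet $\mathcal G$ in a set of one-dimensional Gaussian measure at most $\eta$. By Fubini's theorem, the points of $\mathcal G$ on these lines have total measure at most $\eta$. There are at most $rD$ directions. So there is $s^0\in\mathcal G$ such that every coordinate line through $s^0$ meets $\mathcal G$ in Gaussian measure, and hence in Lebesgue measure, greater than $\eta$. For each $(i,j)$, we can therefore find $t_1,t_2$ with $s^0+t_1e_ie_j^T\in\mathcal G$, $s^0+t_2e_ie_j^T\in\mathcal G$ and
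\[
\eta/4\le|t_1|,\ |t_2|,\ |t_1-t_2|\le2\rho_1.
\]

\emph{Step 2: a bound on the closed loop.} Let $\Omega$ and $S$ be $\Omega_\theta$ and $S_\theta$ at $\theta=\theta(s^0)$, and put $f=\sigma e_j^TV\Omega e_i$. For $\delta=\sigma te_ie_j^TV$, we have $\det(I_r-\delta\Omega)=1-tf$. By Lemma \ref{omit}, $f$ omits $1/t_1$ and $1/t_2$ in the disk. Also $f(0)=0$. Schottky's theorem, applied to $(f-1/t_1)/(1/t_2-1/t_1)$, gives $|f(z)|\lesssim1$ for $|z|\le1/2$. Thus $\|V\Omega(z)\|\lesssim1/\sigma$ there.

Since $\theta(s^0)\Omega=S-I_r$, we have $\hat\theta\Omega=(S-I_r)/\sigma-s^0V\Omega$. Let $W=\col(\hat\theta,P)$, and let $\chi(z)$ be the first column of $\col(S,kS)$. By \eqref{WOm},
\begin{equation}\label{near}
\|W[z]\chi(z)\|\lesssim(1+\|\chi(z)\|)/\sigma,\qquad|z|\le1/2.
\end{equation}

\emph{Step 3: interpolation.} The first entry of $\chi(0)$ is $1$. By the maximum principle, for $i=1,\dots,D+1$ there is a point $z_i$ with $|z_i|=i/(2D+2)$ and $\|\chi(z_i)\|\ge1$. By \eqref{near}, every square submatrix of order $r+m$ of $W[z_i]$ has least singular value $\lesssim1/\sigma$. Its entries are $\lesssim1$, so its determinant has modulus $\lesssim1/\sigma$. Each minor of $W[z]$ has degree at most $D$, and the points $z_i$ are at least $1/(2D+2)$ apart. Lagrange interpolation now gives $\Phi(W)\lesssim1/\sigma$. \hfill$\Box$

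\subsection{Proof of Lemma \ref{large}}
Choose $\rho_0\ge1$ so that $\|\hat\theta_J\|\le\rho_0$ with probability at least $1-\varepsilon/2$. On this event, $\|\hat\theta_j\|\le\rho_0$ for all $j$. Constants implied by $\lesssim$ depend only on $\varepsilon,r,m,\ell$. Put
\[
W_j=\col(\hat\theta_j,P_j),\qquad W_j'=\col(\hat\theta_{j-1},\hat\varphi_j^T,P_j).
\]
Call a minor of order $r+m$ of $W_j'[z]$ \emph{ordinary} if it omits at least one of the first $r+1$ rows. Let $\Phi_j^o$ be the largest norm of an ordinary minor. It is $\mathcal F_{j-1}$-measurable.

\emph{Step 1: $P_j[z]$ has a minor of order $m$ with norm at least $c_0>0$, where $c_0$ depends only on $r,m,\ell$.} Let $P$ be an orthogonal projector such that $P[z]$ has rank $d<m$ over $\R(z)$. Select $d$ columns that span the column space of $P[z]$. A real combination of the rows is determined by its entries in these columns. Each entry lies in the span of $z,\dots,z^\ell$, so $\rank P\le d\ell\le(m-1)\ell$. Hence every projector satisfying \eqref{rankP} gives a nonzero minor of order $m$. These projectors form a compact set, which yields $c_0$.

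\emph{Step 2: $\Phi(W_{j-1})\lesssim\Phi_j^o$ when $\|\hat\theta_J\|\le\rho_0$.} Since $P_{j-1}=P_j+\hat\varphi_j\hat\varphi_j^T$, the Cauchy--Binet formula gives $\Phi(W_{j-1})\lesssim\Phi(W_j')$. Let $N$ consist of the $m$ rows of $P_j[z]$ found in Step 1. Let $\mathcal C$ be the corresponding set of columns, so that $\|\det N_{\mathcal C}\|\ge c_0$. For any matrix $U$ formed by $r+m$ rows of $W_j'[z]$, column operations give
\[
\det\begin{bmatrix}U&U_{\mathcal C}\\N&0\end{bmatrix}=\pm\det N_{\mathcal C}\,\det U.
\]
Expand the left side along its last $m$ columns. Each term is a minor of $U_{\mathcal C}$, of norm $\lesssim1$, times the determinant formed by $r$ rows of $U$ and the rows of $N$. The latter is zero or, up to sign, an ordinary minor. Thus $\|\det N_{\mathcal C}\det U\|\lesssim\Phi_j^o$. For polynomials of degree at most $D$, compactness gives $\|f_1\|\|f_2\|\lesssim\|f_1f_2\|$. Hence $\|\det U\|\lesssim\Phi_j^o$, as required.

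\emph{Step 3: for $0<\eta\le1/2$, the probability that $\Phi(W_j)<\eta\Phi_j^o$ is at most $\eta$.} Recall that $\hat\theta_j=\hat\theta_{j-1}+\gamma_j\hat\varphi_j^T$. By multilinearity, each minor of $W_j[z]$ is an affine function of $\gamma_j$. Its constant term is the same minor with $\hat\theta_{j-1}$ in place of $\hat\theta_j$. If it uses row $i\le r$, then the coefficient of the $i$th entry of $\gamma_j$ is obtained from the constant term by replacing that row with $\hat\varphi_j^T[z]$. Up to sign, every ordinary minor arises in one of these two ways.

Therefore, given $\mathcal F_{j-1}$, some coefficient of some minor of $W_j[z]$ has a law $N(\mu,\varsigma^2)$ with $\max(|\mu|,\varsigma)\ge\Phi_j^o$. If $\max(|\mu|,\varsigma)=1$ and $\varsigma>0$, the density of this law is at most $1/2$ on $[-1/2,1/2]$. The case $\varsigma=0$ is immediate. Scaling proves the claim.

Finally, $W_0=\col(0,I_D)$, so $W_0[z]$ contains the submatrix $zI_{r+m}$ and $\Phi(W_0)\ge1$. Take $\eta=\varepsilon/(2J)$. By Steps 2 and 3, with probability at least $1-\varepsilon$ we have $\Phi(W_{j-1})\lesssim\Phi(W_j)$ for all $j=1,\dots,J$. Hence $1\lesssim\Phi(W_J)$ with this probability. \hfill$\Box$

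\end{document}
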